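# One Random Input Is Enough

Claude

*Autonomous unpublished manuscript*

### On the Uncomputability of Moment Invariants for Single-Path Polynomial Loops

**Abstract.** We study polynomial loops without guards or branching whose only randomness is their initial state. We prove that it is undecidable whether $\mathbb E[w]=0$ is an invariant of such a loop. This holds for three variables that start from the same arcsine-distributed value, with updates of unrestricted degree. There is even one fixed loop of this kind whose moment invariants, over all orders, have no computably enumerable generating set. Yet its strongest moment invariants become computable once one variable starts from an independent copy of the input. Undecidability persists with ten variables under every nonzero rotation-invariant noise with finite moments. It also persists with four variables for a discrete input that is constant with probability arbitrarily close to $1$. As a consequence, the Prob-SPInv problem of Müllner, Moosbrugger and Kovács is uncomputable in their program model, which admits countably many transitions.

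## 1 Introduction

The initial state of a program is often known only through a probability distribution. The natural invariants are then equations between expected values and higher moments. Müllner, Moosbrugger and Kovács [15] collect these equations in *moment invariant ideals*. They compute the ideals when all moments are exponential polynomials, and they prove the reductions
$$\text{Skolem}\le\text{P2P}\le\text{SPInv}\le\text{Prob-SPInv}.$$
Here P2P is point-to-point reachability for a single-path polynomial loop, and SPInv asks for the strongest polynomial invariant of such a loop. Prob-SPInv asks for the moment invariant ideal of an unguarded probabilistic polynomial loop.

This chain does not rule out an algorithm. Indeed, a proof that the Skolem problem is decidable has recently been announced (see [11]). We show that *the paper's lower bound becomes unconditional uncomputability as soon as the input of a single-path loop is random*.

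```
(x, y, w) ← (ξ, ξ, ξ)                  (x, y, w) ← (ξ, ξ′, ξ)
while ⋆ do                             while ⋆ do
    w ← w · q(x, y)                        w ← w · q(x, y)
    x ← T_d(x)                             x ← T_d(x)
    y ← T_e(y)                             y ← T_e(y)

(a) Shared input                       (b) Split input
```

*Figure 1. A Chebyshev product loop with two different inputs.*

**Problem setting.** In Figure 1, $T_d$ and $T_e$ are the Chebyshev polynomials of degrees $d,e\ge2$, and $q\in\mathbb Q[x,y]$. The inputs $\xi,\xi'$ are independent *arcsine variables*, that is, cosines of uniform angles. Up to an affine change of scale, they are draws from $\mathrm{Beta}(\frac12,\frac12)$. Both loops are instances of the following problem.

> **The Rand-SPInv Problem:** Given an order $\ell$ and a single-path polynomial loop whose initial values are rational polynomials in independent arcsine variables, compute a basis of its moment invariant ideal of order $\ell$.

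With no random variables, this is SPInv. The two loops of Figure 1 have the same body, and each variable has the same initial distribution in both. Nevertheless, Rand-SPInv is computable for loops of type (b) and strictly harder than the halting problem for loops of type (a).

**Reading one input at two speeds.** Write $\xi=\cos\theta$. The update $x\gets T_d(x)$ shifts the base-$d$ digits of $\theta/2\pi$ by one place. For $e=d^2$, the variable $y$ moves along the same digits twice as fast. The variables thus act as two heads on one tape. When $w$ is expanded into cosines, averaging over $\theta$ removes every term in which the slow head fails to read what the fast head wrote. The remaining terms are the runs of a machine with a queue.

**Our contributions.**

- In Section 3, we prove that invariance of $\mathbb E[w]=0$ is undecidable for the three-variable loops of Figure 1a (Theorem 3.5). With a fixed rational input, the same question is decidable [14].
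- In Section 4, we show that Rand-SPInv has Turing degree $\mathbf 0''$ (Theorem 4.2). This degree is attained by a single loop, with the order $\ell$ as the only input (Theorem 4.3).
- In Section 5, we vary the input. Split inputs give computable ideals (Theorem 5.1). Rotation-invariant noise of any positive scale with finite moments gives undecidability (Theorem 5.3), and so does an almost constant discrete input (Theorem 5.4). For probabilistic loops with countably many transitions, the last result answers two questions left open in [15] (Corollary 5.5).

## 2 Preliminaries

### 2.1 Program Model and Moment Invariants

A *single-path loop with random input* consists of a map $F\in\mathbb Q[x_1,\dots,x_k]^k$ and a random vector $\vec X$ all of whose moments are finite. Its state after $n\ge0$ iterations is $F^n(\vec X)$. For a polynomial $P$, we write $P_n=P(F^n(\vec X))$.

Following [15], take an indeterminate $\mathbb E[M]$ for each monomial $M$ of degree between $1$ and $\ell$. The *moment invariant ideal* $\mathbb I^{\le\ell}$ consists of the polynomials over $\overline{\mathbb Q}$ in these indeterminates that vanish at $(\mathbb E[M_n])_M$ for every $n$. A basis of this ideal is a *strongest moment invariant*. A vector space basis of its elements of degree at most $1$ is a *strongest affine moment invariant*.

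We extend the notation $\mathbb E[P]$ by linearity. Either kind of basis lets us decide whether $\mathbb E[P]=0$ is an invariant, provided $\deg P\le\ell$.

### 2.2 Known Computability Results

We use the following facts.

- **(F1)** Given a basis of a polynomial ideal, membership is decidable and bases of elimination ideals are computable [4].
- **(F2)** For a single-path polynomial loop with a fixed rational input, the polynomial invariants up to any given degree are computable [14].
- **(F3)** For an affine loop over $\mathbb Q$ with a fixed rational input, a basis of the ideal of all polynomial invariants is computable [6].
- **(F4)** Let $W_0,W_1,\dots$ be the standard enumeration of the computably enumerable sets. Then $\{m:W_m=\emptyset\}$ is $\Pi_1$-complete and $\{m:W_m\text{ is infinite}\}$ is $\Pi_2$-complete. Their Turing degrees are $\mathbf 0'$ and $\mathbf 0''$, respectively [18].

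A *counter automaton* has finitely many locations, including $g_{\rm in}$ and $g_{\rm fin}$, and finitely many counters over $\mathbb N$. Its transitions are triples $(g,\mathit{op},h)$, where $\mathit{op}$ is $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$. A decrement requires counter $i$ to be positive, and a zero test requires it to be $0$. A *computation* starts in $g_{\rm in}$ with all counters $0$, and it is *accepting* if it ends in $g_{\rm fin}$. Automata may be nondeterministic. Deterministic ones already compute all partial computable functions [10].

### 2.3 Chebyshev Polynomials

For $k\in\mathbb Z$, the polynomial $T_k\in\mathbb Z[x]$ is defined by $T_k(\cos\theta)=\cos k\theta$. Let $\theta$ be uniform on $[0,2\pi)$. Expanding cosines into exponentials gives, for integers $k_1,\dots,k_s$,
$$\mathbb E\Big[\prod_{i=1}^s\cos k_i\theta\Big]=2^{-s}\cdot\#\Big\{\varepsilon\in\{\pm1\}^s:\ \sum_i\varepsilon_ik_i=0\Big\}.\tag{1}$$
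In particular, the moments of a Rand-SPInv instance are rational numbers computable from $n$.

## 3 Hardness of Checking a Moment Invariant

We first encode a simple machine model in the loops of Figure 1a. We then show that this model simulates counter automata.

A *two-head machine* consists of an integer $K\ge2$ and a nonempty set $R$ of rules
$$(p,a)\to(p',b,b'),\qquad p,a,p',b,b'\in\{0,\dots,K-1\}.$$
We call $p,p'$ *states* and $a,b,b'$ *symbols*. The symbol $0$ is the *blank*. A *run of length $n$* consists of states $p_0,\dots,p_n$ and symbols $a_0,a_1,\dots$ such that $p_0=1$, $a_i=0$ for $i\ge2n$, and
$$(p_j,a_j)\to(p_{j+1},a_{2j},a_{2j+1})\quad\text{is a rule for each }0\le j<n.$$
So step $j$ reads cell $j$ and writes cells $2j$ and $2j+1$.

A *configuration* $C=(p;c_0,c_1,\dots)$ is a state followed by symbols, all but finitely many of them blank. The *outcome* of the run above is the configuration $(p_n;a_n,a_{n+1},\dots)$. We write $C_\emptyset=(0;0,0,\dots)$.

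**Our reduction from two-head machines.** Put $D=2K$. We store states at even powers of $D$ and symbols at odd powers. For a rule $r$ of the form $(p,a)\to(p',b,b')$, let
$$\alpha(r)=p'D^2-aD-p,\qquad\beta(r)=bD+b'D^3.$$
The *code* of $C=(p;c_0,c_1,\dots)$ is $[C]=p+\sum_ic_iD^{2i+1}$. Let $\mathcal L_R$ be the loop of Figure 1a with
$$\boxed{\,d=D^2,\qquad e=D^4,\qquad q(x,y)=\frac1{2|R|}\sum_{r\in R}T_{\alpha(r)}(x)\,T_{\beta(r)}(y).\,}\tag{2}$$

**Example 3.1.** Take $K=2$ and the rules $(1,0)\to(1,0,1)$ and $(1,1)\to(0,0,0)$. Then $d=16$, $e=256$ and
$$q=\tfrac14\big(T_{15}(x)T_{64}(y)+T_5(x)\big).$$
The only run with outcome $C_\emptyset$ applies the two rules in order. It corresponds to the term $\frac1{16}\cos\theta\cos15\theta\cos64\theta\cos80\theta$ of $w_2$. Since $1+15+64=80$, this term has mean $\frac1{128}$. By Lemma 3.2 below, all other terms of all $w_n$ have mean $0$. Hence
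$$\mathbb I^{\le1}=\big\langle\,\mathbb E[x],\ \mathbb E[y],\ \mathbb E[w]\,(128\,\mathbb E[w]-1)\,\big\rangle.$$

**Correctness of the reduction.** Equation (1) allows arbitrary signs, so we must show that no choice of signs creates a false run. Given rules $r_0,\dots,r_{n-1}$, a configuration $C$ and signs $\varepsilon,\eta,\sigma_j,\tau_j\in\{\pm1\}$, put
$$S=\varepsilon+\sum_{j<n}\Big(\sigma_j\,\alpha(r_j)D^{2j}+\tau_j\,\beta(r_j)D^{4j}\Big)-\eta\,[C]D^{2n}.\tag{3}$$

**Lemma 3.2.** *The following are equivalent:*

1. *The rules $r_0,\dots,r_{n-1}$ are the steps of a run with outcome $C$.*
2. *$S=0$ when all signs are $+1$.*
3. *$S=0$ for some choice of signs.*

*Proof.* Define the *written* values from the right-hand sides of the rules. Set $p_0=1$, let $(p_{j+1},a_{2j},a_{2j+1})$ be the right-hand side of $r_j$, and set $a_i=0$ for $i\ge2n$.

Define the *read* values from the left-hand sides and from $C$. Let $(\tilde p_j,\tilde a_j)$ be the left-hand side of $r_j$ for $j<n$, and write $C=(\tilde p_n;\tilde a_n,\tilde a_{n+1},\dots)$. Statement 1 says exactly that $p_j=\tilde p_j$ for all $j\le n$ and $a_i=\tilde a_i$ for all $i$.

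Collecting powers of $D$ in (3) gives the finite sum
$$S=\sum_{j\le n}(\pm p_j\pm\tilde p_j)D^{2j}+\sum_{i\ge0}(\pm a_i\pm\tilde a_i)D^{2i+1}.$$
When all signs in (3) are $+1$, the coefficients are $p_j-\tilde p_j$ and $a_i-\tilde a_i$. So statement 1 implies statement 2, which implies statement 3.

Now assume $S=0$ for some signs. Every coefficient has absolute value at most $2K-2<D$. The nonzero coefficient at the lowest power, if there were one, would be divisible by $D$. Hence all coefficients vanish. Written and read values are nonnegative, so they agree, and statement 1 holds. ∎

**Lemma 3.3.** *In $\mathcal L_R$, every configuration $C$ and every $n\ge0$ satisfy*
$$0\le\mathbb E\big[w_n\,T_{[C]}(x_n)\big]\le2^{-n}.$$
*This mean is positive if and only if some run of length $n$ has outcome $C$.*

*Proof.* With $\xi=\cos\theta$, we have $x_j=\cos(D^{2j}\theta)$, $y_j=\cos(D^{4j}\theta)$ and $w_n=\xi\prod_{j<n}q(x_j,y_j)$. The upper bound holds because $|q|\le\frac12$ on $[-1,1]^2$. Expanding the product shows that $(2|R|)^n\,w_nT_{[C]}(x_n)$ equals
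$$\sum_{r_0,\dots,r_{n-1}\in R}\cos\theta\,\cos\big([C]D^{2n}\theta\big)\prod_{j<n}\cos\big(\alpha(r_j)D^{2j}\theta\big)\cos\big(\beta(r_j)D^{4j}\theta\big).$$
By (1), each summand has nonnegative mean, and this mean is positive exactly when (3) vanishes for some signs. Lemma 3.2 completes the proof. ∎

**Simulating counters.** Given a counter automaton $\mathcal A$, we build a two-head machine $R(\mathcal A)$. Its symbols are the blank, a token $t_i$ for each counter $i$, and a marker $L$. Its states are $0$, $1$, and $h,h_i^-,h_i^=$ for each location $h$ and counter $i$. We number states and symbols so that $t_1=1$, and we take $K$ large enough.

The states $g$ and $g_i^=$ are called *ready for $g$*. The rules are as follows.

- **(R1)** $(1,0)\to(g_{\rm in},0,L)$.
- **(R2)** For each transition $(g,\mathit{op},h)$ and each state $s$ ready for $g$:
$$(s,L)\to\begin{cases}(h,L,t_i)&\text{if }\mathit{op}=\mathrm{inc}_i,\\(h_i^-,L,0)&\text{if }\mathit{op}=\mathrm{dec}_i,\\(h_i^=,L,0)&\text{if }\mathit{op}=\mathrm{zero}_i.\end{cases}$$
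- **(R3)** $(s,a)\to(s,a,0)$ for all $s\notin\{0,1\}$ and $a\ne L$, with two exceptions. The rule for $(h_i^-,t_i)$ has right-hand side $(h,0,0)$, and there is no rule for $(h_i^=,t_i)$.
- **(R4)** $(s,L)\to(0,0,0)$ for each state $s$ ready for $g_{\rm fin}$.

For $m\ge0$, let $C_m$ be the configuration with state $0$ whose only nonblank symbol is $c_{2^m-1}=t_1$. These configurations will be needed in Section 4.

**Lemma 3.4.** *Every run of $R(\mathcal A)$ that ends in state $0$ has length $2^N+1$ for some $N\ge0$. Moreover:*

*(a) Some run of length $2^N+1$ has outcome $C_\emptyset$ if and only if $\mathcal A$ has an accepting computation of length $N$ that ends with all counters $0$.*

*(b) Suppose that counter $1$ is never decremented and is incremented at most once per computation. Then some run of length $2^N+1$ has outcome $C_m$ if and only if $\mathcal A$ has an accepting computation of length $N$ in which $\mathrm{inc}_1$ occurs and is followed by exactly $m$ transitions, and in which all other counters end at $0$.*

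*Proof.* Call the cells $2^N,\dots,2^{N+1}-1$ *row $N$*, and say that cell $2^N+o$ has *offset* $o$. The steps that read row $N$ write row $N+1$. A run of length $2^N$ *represents* a computation of length $N$ if:

- its last state is ready for the last location of the computation;
- row $N$ holds $L$ at offset $0$ and otherwise only blanks and tokens;
- the number of tokens $t_i$ in row $N$ equals the value of counter $i$;
- each token has offset $2^m$, where $m$ is the number of transitions after the increment that created it.

We claim that every computation of length $N$ is represented by a run, and that every run longer than $2^N$ has a prefix representing a computation of length $N$. For $N=0$ this follows from (R1).

For the inductive step, consider how a representing run of length $2^N$ can continue. Its next step reads $L$, so it uses (R2) or (R4). After (R4), the run is in state $0$, which has no rules. Rule (R2) selects a transition of $\mathcal A$, and the rest of the row is then processed by (R3). A symbol copied from offset $o$ is written at offset $2o$. There are three cases.

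- For $\mathrm{inc}_i$, all tokens are copied and a new $t_i$ is written at offset $1$.
- For $\mathrm{dec}_i$, the first $t_i$ is erased and the state becomes ready. If there is no $t_i$, the state remains $h_i^-$ and the run cannot read the next $L$.
- For $\mathrm{zero}_i$, the run passes the row exactly when the row contains no $t_i$.

So the run reaches length $2^{N+1}$ in a ready state exactly when the selected transition is enabled. It then represents the extended computation. This proves the claim.

State $0$ is entered only by (R4), directly after a prefix that represents an accepting computation of some length $N$. Every such prefix can be extended by (R4). The outcome consists of state $0$, the entries of row $N$ from offset $1$ onwards, and blanks. Both (a) and (b) follow. ∎

**Theorem 3.5 (Undecidability with Three Variables).** *Given $d$, $e$ and $q$, deciding whether $\mathbb E[w]=0$ is an invariant of the loop in Figure 1a is $\Pi_1$-complete. This remains true if $e=d^2$ and all variables stay in $[-1,1]$.*

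*Proof.* The problem is in $\Pi_1$ because each $\mathbb E[w_n]$ is a computable rational number.

Given $m$, construct a counter automaton $\mathcal A_m$ that guesses a number $v$ by a loop of increments and then proceeds deterministically. If $v\in W_m$, it clears all counters and stops in $g_{\rm fin}$. Otherwise it never reaches $g_{\rm fin}$. Its accepting computations are in bijection with $W_m$.

Since $T_{[C_\emptyset]}=T_0=1$, Lemmas 3.3 and 3.4(a) show that the loop $\mathcal L_{R(\mathcal A_m)}$ satisfies
$$\mathbb E[w_n]\ne0\iff n=2^N+1\text{ for the length }N\text{ of an accepting computation of }\mathcal A_m.\tag{4}$$
So $\mathbb E[w]=0$ is an invariant exactly when $W_m=\emptyset$, and (F4) applies. ∎

**Remark 1.** With a fourth variable, the updates of $x$ and $y$ can be fixed to $T_2$ and $T_4$. Choose $K$ to be a power of two, so that $D^2=2^s$. By interpolation, let a variable $z$ cycle through $0,\dots,s-1$ starting at $0$, and let $\delta(z)$ be $1$ at $0$ and $0$ at the other values. Use the update $w\gets w\,(1+\delta(z)(q-1))$. After $n$ iterations, $w$ equals the original $w_{\lceil n/s\rceil}$.

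## 4 Hardness of Computing the Strongest Moment Invariant

A basis of the ideal reveals more than individual invariants do. The reduction $\text{P2P}\le\text{SPInv}$ of [15], which builds on [7], uses a basis to decide whether a sequence is eventually zero. The following variant needs no loop counter.

**Lemma 4.1.** *Let $\deg P\le\ell$ and suppose that $\mathbb E[P_n]\to0$. Given a basis of $\mathbb I^{\le\ell}$, one can decide whether $\mathbb E[P_n]\neq0$ for infinitely many $n$.*

*Proof.* For a new indeterminate $t$, use (F1) to compute
$$J=\langle\mathbb I^{\le\ell},\,t-\mathbb E[P]\rangle\cap\overline{\mathbb Q}[t].$$
A polynomial $H$ lies in $J$ exactly when $H(\mathbb E[P_n])=0$ for all $n$. So $J\ne0$ exactly when the sequence takes finitely many values. A sequence tending to $0$ does so exactly when it is eventually $0$. ∎

**Theorem 4.2 (Degree of Rand-SPInv).** *Rand-SPInv has Turing degree $\mathbf 0''$, even when restricted to $\ell=1$ and the loops of Figure 1a. In contrast, SPInv is computable from $\mathbf 0'$.*

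*Proof.* The automaton $\mathcal A_m$ has finitely many computations of each length. By (4), $W_m$ is therefore infinite exactly when $\mathbb E[w_n]\ne0$ infinitely often. By Lemmas 3.3 and 4.1, a basis of $\mathbb I^{\le1}$ decides this. The lower bound follows from (F4).

For the upper bound, note that all moment vectors are rational. Expanding coefficients in a $\mathbb Q$-basis shows that $\mathbb I^{\le\ell}$ is generated by rational polynomials. A finite set $G$ of rational polynomials is thus a basis exactly when every rational polynomial $H$ satisfies
$$H\in\langle G\rangle\iff H\text{ vanishes at the }n\text{th moment vector for all }n.$$
By (F1), this is a $\Pi_2$ property of $G$. A finite basis exists, so a search with oracle $\mathbf 0''$ finds one. For SPInv, the right-hand side is decidable by (F2). The property is then $\Pi_1$, and oracle $\mathbf 0'$ suffices. ∎

In particular, even an oracle for SPInv does not solve Rand-SPInv.

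**A single hard loop.** For a loop with a fixed rational input, the ideal $\mathbb I^{\le1}$ determines the ideals of all orders, since every moment is a product of first moments. One finite basis therefore describes all its moment invariants. With a random input, there need not be any effective description.

**Theorem 4.3 (A Fixed Loop).** *One can construct a single loop $\mathcal L^\star$ as in Figure 1a with the following properties.*

1. *The set of $P\in\mathbb Q[x,y,w]$ for which $\mathbb E[P]=0$ is an invariant is $\Pi_1$-complete.*
2. *Computing a basis of $\mathbb I^{\le\ell}$ from $\ell$ has Turing degree $\mathbf 0''$.*
3. *No computably enumerable set generates the ideal $\bigcup_\ell\mathbb I^{\le\ell}$ of all moment invariants.*

*Proof.* Let $\mathcal U$ be a counter automaton that works in three phases.

- It guesses a pair $(m,v)$, with exactly one sequence of transitions for each pair.
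- It runs a deterministic program that terminates exactly when $v\in W_m$. On termination, counter $2$ holds $m$ and all other counters hold $0$.
- It enters $g_{\rm fin}$ by $\mathrm{inc}_1$, which is its only use of counter $1$. The only transition at $g_{\rm fin}$ is a self-loop $\mathrm{dec}_2$.

Counter $2$ ends at $0$ exactly when the number of transitions after $\mathrm{inc}_1$ equals the guessed $m$. Hence the computations that Lemma 3.4(b) associates with $C_m$ are in bijection with $W_m$.

Put $\mathcal L^\star=\mathcal L_{R(\mathcal U)}$ and $P^{(m)}=w\,T_{[C_m]}(x)$. By Lemmas 3.3 and 3.4, the sequence $\mathbb E[P^{(m)}_n]$ tends to $0$. It is identically zero exactly when $W_m=\emptyset$, and it is nonzero infinitely often exactly when $W_m$ is infinite.

Statement 1 now follows from (F4). For statement 2, apply Lemma 4.1 with $\ell=[C_m]+1$, and use the upper bound of Theorem 4.2. Finally, a computably enumerable generating set would make membership in the ideal computably enumerable, contradicting statement 1. ∎

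So no sound proof system with a computably enumerable set of theorems proves all affine moment invariants of $\mathcal L^\star$.

## 5 Moment Invariants for Other Inputs

We now examine how the lower bound depends on the input distribution.

### 5.1 Computability for Split Inputs

The hardness of Figure 1a needs both the shared input and the different speeds.

**Theorem 5.1 (Computability).** *A basis of $\mathbb I^{\le\ell}$ is computable from $d,e,q,\ell$ for all loops of Figure 1b, and for the loops of Figure 1a with $d=e$.*

*Proof.* Write $\xi=\cos\theta$, $\xi'=\cos\theta'$, $u=\exp(i\theta)$ and $v=\exp(i\theta')$. The mean of a Laurent polynomial in $u,v$ is its constant term, denoted $\mathrm{CT}$. Put $X=(u+u^{-1})/2$. Put $Y=(v+v^{-1})/2$ for Figure 1b, and $Y=X$ for Figure 1a with $d=e$.

Let $Q=q(X,Y)$ and $(\Phi f)(u,v)=f(u^d,v^e)$. In both cases,
$$x_n=\Phi^nX,\qquad y_n=\Phi^nY,\qquad w_n=X\prod_{j<n}\Phi^jQ.$$
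Let $\Lambda$ be the linear map that sends $u^{di}v^{ej}$ to $u^iv^j$ and all other monomials to $0$. Then $\mathrm{CT}(f\cdot\Phi g)=\mathrm{CT}(\Lambda f\cdot g)$. Applying this identity $n$ times gives
$$\mathbb E[x_n^ay_n^bw_n^c]=\mathrm{CT}(f_{c,n}X^aY^b),\qquad f_{c,0}=X^c,\quad f_{c,n+1}=\Lambda(Q^cf_{c,n}).$$

Let $N=\ell\max(1,\deg q)$, and let $\mathcal V$ be the space of rational Laurent polynomials with exponents in $[-N,N]^2$. For $c\le\ell$, both $X^c$ and $Q^c$ lie in $\mathcal V$. Since $d,e\ge2$, the map $f\mapsto\Lambda(Q^cf)$ preserves $\mathcal V$.

So $(f_{0,n},\dots,f_{\ell,n})$ is the state of an explicit finite-dimensional linear loop, and each moment of order at most $\ell$ is a linear form in this state. Compute the invariant ideal of the linear loop by (F3), adjoin the equations defining the moments, and eliminate the state variables. ∎

In particular, the ideals of $\mathcal L^\star$ become computable when $y$ starts from an independent copy of $\xi$.

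**Remark 2.** Suppose that the input of a single-path polynomial loop takes finitely many rational values with rational probabilities. Run one copy of the loop for each value. The moments are then polynomials in the state of one deterministic loop. So the affine moment invariants are computable by (F2), and computing $\mathbb I^{\le\ell}$ reduces to SPInv by elimination.

### 5.2 Hardness for Small Noise

Our reduction needs only an orthogonality property of the input. Call complex random variables $(U,V,\chi)$ with finite moments *balanced* if, for all $k,k'\in\mathbb N$, the mean $\mathbb E[\chi U^kV^{k'}]$ is zero when $k\ne k'$ and is a positive real number when $k=k'$.

For a two-head machine $R$, define
$$F_R(u,v,y,w)=\Big(u^{D^2},\ v^{D^2},\ y^{D^4},\ w\sum_{r\in R}u^{p'D^2}v^{aD+p}y^{\beta(r)}\Big),$$
where $p,a,p'$ are the entries of the rule $r$.

**Lemma 5.2.** *Let $(U,V,\chi)$ be balanced, and iterate $F_R$ from $(U,V,U,\chi U)$. Then $\mathbb E[w_n]$ is real, and it is nonzero exactly when some run of length $n$ has outcome $C_\emptyset$.*

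*Proof.* Expanding $w_n$ gives one term $\chi U^kV^{k'}$ for each sequence of $n$ rules. Here $k-k'$ is the value of (3) for $C=C_\emptyset$ and all signs $+1$. Now apply Lemma 3.2. ∎

**Theorem 5.3 (Undecidability under Noise).** *Fix a rotation-invariant distribution $\mu$ on $\mathbb R^{10}$ that has all moments finite and is not concentrated at $0$. Consider ten-variable single-path polynomial loops that start at a rational point plus a sample of $\mu$. It is undecidable whether a given variable has mean $0$ at all iterations. The same holds if an independent sample of $\mu$ is also added after every iteration.*

*Proof.* Identify $\mathbb R^{10}$ with $\mathbb C^5$, with coordinates $(u,v,y,w,z)$. Start at $(0,0,0,0,1)$ plus noise, and use the body
$$(u,v,y,w)\gets F_R(u,\ v+z\bar u,\ y+zu,\ w+zu),\qquad z\gets0.$$
In real coordinates, this is a polynomial map over $\mathbb Q$.

The value $w_n$ is a polynomial in the complex coordinates of the noise samples and their conjugates. Multiplying one coordinate of one sample by a number of modulus $1$ preserves the joint distribution. Hence a coordinate whose conjugate does not occur can be replaced by $0$ without changing $\mathbb E[w_n]$.

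Only $u$ is ever conjugated, and $u$ depends on no other variable. We may therefore remove all noise in $v,y,w,z$. Then $z$ is $1$ in the first iteration and $0$ afterwards, so $\bar u$ is used only in the first iteration. We may now also remove all noise in $u$ except the initial sample $U$.

For $n\ge1$, what remains is the value of $w_n$ obtained by iterating $F_R$ from $(U,\bar U,U,U)$. For $n=0$, both means are $0$.

The triple $(U,\bar U,1)$ is balanced. Rotation invariance gives $\mathbb E[U^k\bar U^{k'}]=0$ for $k\ne k'$. Also $\mathbb E[|U|^{2k}]>0$, since otherwise $U$, and by symmetry every coordinate of the noise, would vanish almost surely. For $R=R(\mathcal A_m)$, Lemmas 5.2 and 3.4 show that $\mathbb E[\operatorname{Re}w]=0$ is an invariant exactly when $W_m=\emptyset$. ∎

The theorem covers Gaussian noise $\mathcal N(0,\epsilon^2I)$ and uniform noise on a ball of radius $\epsilon$, for every $\epsilon>0$. At $\epsilon=0$ the question is decidable by (F2).

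### 5.3 Hardness for Discrete Inputs

By Remark 2, finitely many input values do not suffice for undecidability. Countably many do.

**Theorem 5.4 (Almost Constant Inputs).** *For every $\epsilon>0$, there is a random vector $\vec X$ in $\mathbb Q^4$ with computable probabilities and finite moments that equals $(1,1,1,1)$ with probability at least $1-\epsilon$, and for which the following is undecidable: given a single-path polynomial loop with input $\vec X$, is $\mathbb E[w]=0$ an invariant?*

*Proof.* Fix an integer $\lambda\ge2$ with $2/(\lambda-1)\le\epsilon$. Perform independent trials $i=1,2,\dots$, where trial $i$ succeeds with probability $1/(\lambda^i+1)$. The number $M$ of successes has a Heine distribution [8]. For all real $t$,
$$\mathbb E[t^M]=\prod_{i\ge1}\frac{\lambda^i+t}{\lambda^i+1}.$$
The product converges absolutely. The identity follows by monotone convergence for $t\ge1$, and then by dominated convergence for all $t$. Hence $\varphi(k)=\mathbb E[(-\lambda^k)^M]$ is zero for integers $k\ge1$ and positive for integers $k\le0$.

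Let $Z=M-M'$, where $M'$ is an independent copy of $M$. Put $U=\lambda^Z$, $V=\lambda^{-Z}$ and $\chi=(-1)^Z$. All their moments are finite, and
$$\mathbb E[\chi U^kV^{k'}]=\varphi(k-k')\,\varphi(k'-k).$$
So the triple is balanced.

Take $\vec X=(U,V,U,\chi U)$. We have $\mathbb P(Z\ne0)\le2\sum_{i\ge1}\lambda^{-i}\le\epsilon$. Truncating the trials computes each probability to any precision. Undecidability follows from Lemmas 5.2 and 3.4 with $R=R(\mathcal A_m)$. ∎

The probabilistic loops of [15] may have countably many transitions. For unguarded polynomial loops, that paper leaves open whether Prob-SPInv is computable and whether the strongest affine moment invariant is computable.

**Corollary 5.5.** *For unguarded probabilistic polynomial loops with countably many transitions, neither the strongest moment invariant nor the strongest affine moment invariant of order $1$ is computable. Five variables and one fixed computable distribution on the transitions suffice.*

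*Proof.* Let $\vec X(k)$ be the value of $\vec X$ when $Z=k$. Initialize $(\vec x,z)$ to $(\vec0,1)$. For each $k\in\mathbb Z$, include with probability $\mathbb P(Z=k)$ the transition
$$(\vec x,z)\gets\big(z\,\vec X(k)+(1-z)F_R(\vec x),\ 0\big).$$
The first iteration samples $\vec X$, and every later iteration applies $F_R$. Since $w=0$ before the sampling, invariance of $\mathbb E[w]=0$ is undecidable as in Theorem 5.4. ∎

### 5.4 Summary of Computability Results

| Loop body | Input | Strongest affine moment invariant | Strongest moment invariant |
|---|---|---|---|
| Polynomial | Finite rational distribution | ✓ Remark 2 | Equivalent to SPInv, Remark 2 |
| Figure 1 | Split, or shared with $d=e$ | ✓ Theorem 5.1 | ✓ Theorem 5.1 |
| Figure 1 | Shared, with $e=d^2$ | ✗ Theorem 3.5 | ✗ Degree $\mathbf 0''$, Theorem 4.2 |
| Polynomial, 10 variables | Rotation-invariant noise | ✗ Theorem 5.3 | ✗ Theorem 5.3 |
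| Polynomial, 4 variables | Almost constant, discrete | ✗ Theorem 5.4 | ✗ Theorem 5.4 |

*Table 1. Single-path loops with random input. Computable cases are marked ✓ and uncomputable cases ✗.*

## 6 Related Work

**Strongest invariants.** The closest work is [15]. We take from it the notion of moment invariant ideals, the use of a variable that accumulates a product, and the test for eventual vanishing. Hrushovski, Ouaknine, Pouly and Worrell [6] prove that strongest invariants are uncomputable for nondeterministic polynomial programs. Their proof needs branching, and in their setting each individual invariant can still be checked [14].

**Undecidability in polynomial dynamics.** Moosbrugger [11] proves that Positivity is undecidable for one polynomial map with a fixed input. That result concerns inequalities, whereas the corresponding equality invariants are decidable by (F2). Bell [3] derives an undecidable problem in dynamics from Hilbert's tenth problem. De les Coves, Graf, Klingler and Netzer [5] prove undecidability results for positivity of matrix moments over certain rings. We know of no earlier undecidability result for moment equalities of deterministic polynomial loops with random input.

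**Moments of loops.** The algorithms behind Polar [12, 13] are complete when probabilities are constant, guards range over finite domains, and nonlinear dependencies are acyclic. Incomplete methods apply beyond the acyclic class [2], and martingale methods give invariants whose expected values are preserved at termination [17]. Theorem 4.3 limits all such methods on one fixed loop. Theorem 5.1 gives a computable class with cyclic nonlinear dependencies.

**Techniques.** The link between Chebyshev maps and the arcsine law is classical [1]. The variable $w$ is a generalized Riesz product, and separating frequencies by their digits is the standard way to integrate such products [19]. Undecidability for finite automata with two one-way heads goes back to Rosenberg [16]. The operator in Theorem 5.1 is the transfer operator familiar from wavelet theory [9]. Our contribution is to couple two frequency scales in one product, so that its integral checks the runs of a two-head machine.

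## 7 Conclusion

One arcsine input makes moment invariants uncomputable for single-path polynomial loops with three variables. When the order varies, one fixed loop already attains the full degree $\mathbf 0''$. With a few more variables, undecidability also arises from arbitrarily small rotation-invariant noise and from almost constant discrete inputs.

Our lower bounds need inputs with infinite support, so they do not decide whether SPInv itself is computable. We also leave open the case of general loops with one or two variables, and the loops of Figure 1a with multiplicatively independent degrees, such as $d=2$ and $e=3$.
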